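\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\def\vb{{\bm{b}}}
\def\vp{{\bm{p}}}
\def\vq{{\bm{q}}}
\def\vu{{\bm{u}}}
\def\vv{{\bm{v}}}
\def\vx{{\bm{x}}}
\def\vy{{\bm{y}}}
\def\sR{{\mathbb{R}}}
\def\sU{{\mathbb{U}}}
\def\sX{{\mathbb{X}}}
\def\cF{{\mathcal{F}}}
\def\cG{{\mathcal{G}}}
\def\cH{{\mathcal{H}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Expressive Power of Implicit Models: A Short Proof]{Expressive Power of Implicit Models:\\ A Short Proof with an Explicit Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An implicit model returns the fixed point of an input-dependent update rule. Liu, Ding, Osher, and Yin proved that the maps represented by regular update rules are exactly the locally Lipschitz ones. Their proof builds an adaptive step size by analyzing the singular set of the target on bounded domains and then gluing the pieces together.

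We give a short, self-contained proof of both directions, on arbitrary domains. After the target is mapped to a unit sphere, a single infimum defines the step size, and the triangle inequality gives the required Lipschitz bound. The converse follows from the classical perturbation estimate for contractions. No extension, compactness, integration, or covering argument is needed, so the proof also applies to inputs in any metric space and outputs in any Banach space.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A map $\cF$ from inputs $\vx$ to outputs $\vy_\ast$ can be specified by an equation that the output solves. \textit{Implicit models} \cite{bai,elghaoui} take this equation to be $\vy_\ast=\cG(\vy_\ast,\vx)$, for a learned operator $\cG$, and approach its solution by iterating
\begin{equation}
\label{eq:iterate}
\vy_{t+1}=\cG(\vy_t,\vx),\qquad t=0,1,2,\dots.
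\end{equation}
The limit may depend on $\vx$ far more steeply than one update does. Liu, Ding, Osher, and Yin \cite[Theorems 2.4 and 2.5]{ldoy} determined which limits occur when $\cG$ is \textit{regular}, meaning roughly that it is globally Lipschitz in $\vx$ and contractive in $\vy$. They showed that \textbf{(i)} every locally Lipschitz map occurs, and \textbf{(ii)} no other map does.

The main work in (i) is to find a positive step size $\varepsilon(\vx)$ such that $\varepsilon$ and $\varepsilon\cF$ are both globally Lipschitz. In \cite[Appendix A]{ldoy}, the target is extended to the closure of a bounded domain, its size and slope are bounded on compact sets away from its singular set, and the reciprocal of these bounds is integrated. A case analysis verifies the result, and a partition of unity carries it to unbounded domains. The proof of (ii) also passes through the closure, compact subsets, and a grid. This raises two questions. \textbf{(Q1)} \textit{Can the step size be written down at once on the whole domain?} \textbf{(Q2)} \textit{Does either direction depend on compactness or on finite dimension?}

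Later work treats set-valued targets on bounded domains \cite{jore} and proves (ii) for a particular architecture \cite{gokhale}, but we know of no earlier simplification of the full characterization. (Appendix~\ref{app:refs} discusses related work and the origin of each ingredient used here.) We answer yes to (Q1) and no to (Q2):
\begin{itemize}[leftmargin=5mm]
\item \textbf{Sufficiency from one formula.} We normalize the pair $(1,\cF)$ to unit length. The two requirements on $\varepsilon$ then become one requirement on a \textit{bounded} map, and the infimum \eqref{eq:r} meets it.
\item \textbf{Necessity from one estimate.} We compare two fixed points directly, without tracking the iterates \eqref{eq:iterate}.
\item \textbf{Arbitrary domains.} Bounded and unbounded domains are handled together, and only the metric of the domain is used.
\end{itemize}
The only theorem we quote in the proofs is Banach's fixed-point theorem.

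\section{Main Results}
\label{sec:main}

We start with (Q1). As in \cite{ldoy}, we seek an operator of the form
\begin{equation}
\label{eq:G}
\cG(\vy,\vx)=\big(1-\varepsilon(\vx)\big)\vy+\varepsilon(\vx)\cF(\vx),\qquad 0<\varepsilon(\vx)<1.
\end{equation}
It depends on $\vx$ only through the pair $(\varepsilon,\varepsilon\cF)=\varepsilon\cdot(1,\cF)$. The task is thus to pick a point on the ray through $(1,\cF(\vx))$ that moves in a Lipschitz way with $\vx$. Only the direction of the ray matters, so we work with
\begin{equation}
\label{eq:H}
\cH(\vx):=\frac{(1,\cF(\vx))}{1+\|\cF(\vx)\|}\in\sR\times\sR^n,
\end{equation}
which is a unit vector for the norm $\|(a,\vb)\|:=|a|+\|\vb\|$. Large values have now disappeared, and only large slopes remain to be damped.

\textbf{An illustrative example.} The bounded function $\sin(1/x)$ on $(0,1]$ has slopes of order $1/x^2$. Multiplying it by $x^2$ makes it Lipschitz, whereas multiplying it by $x$ does not. This suggests a weight that is at most the reciprocal of the slope. The weight should also be Lipschitz, so that it creates no large slopes of its own. The largest $1$-Lipschitz function that is at most $1$ and lies below all reciprocal difference quotients of $\cH$ is
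\begin{equation}
\label{eq:r}
r(\vx):=\min\Bigg\{1,\ \inf_{\substack{\vu,\vv\in\sX\\ \cH(\vu)\neq\cH(\vv)}}\left(\|\vx-\vu\|+\frac{\|\vu-\vv\|}{\|\cH(\vu)-\cH(\vv)\|}\right)\Bigg\},
\end{equation}
where $\sX$ is the domain and $\inf\varnothing=+\infty$. Our step size is
\begin{equation}
\label{eq:eps}
\varepsilon(\vx):=\frac{r(\vx)}{2\,(1+\|\cF(\vx)\|)},\qquad\text{so that}\qquad(\varepsilon,\varepsilon\cF)=\tfrac12\,r\cH.
\end{equation}

We now state the results precisely. Throughout, $\sX$ is an arbitrary subset of $\sR^d$, and neighborhoods are taken relative to $\sX$.

\begin{definition}[Lipschitz continuity]
\label{def:lip}
A map $\cH$ from $\sX$ to a normed space is \emph{$L$-Lipschitz} on $\sU\subset\sX$ if $\|\cH(\vu)-\cH(\vv)\|\le L\|\vu-\vv\|$ for all $\vu,\vv\in\sU$. When no set is named, $\sU=\sX$. The map is \emph{locally Lipschitz} if each point of $\sX$ has a neighborhood on which it is $L$-Lipschitz for some $L>0$.
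\end{definition}

\begin{assumption}
\label{asmp:f}
The target $\cF:\sX\to\sR^n$ is locally Lipschitz.
\end{assumption}

\begin{definition}[Regular implicit operator]
\label{def:regular}
We call $\cG:\sR^n\times\sX\to\sR^n$ \emph{regular} if there are a constant $K>0$ and a continuous function $\mu:\sX\to(0,1)$ such that, for all $\vx,\vx'\in\sX$ and $\vy,\vy'\in\sR^n$,
\begin{enumerate}[label=(\roman*)]
\item $\|\cG(\vy,\vx)-\cG(\vy,\vx')\|\le K(1+\|\vy\|)\,\|\vx-\vx'\|$;
\item $\|\cG(\vy,\vx)-\cG(\vy',\vx)\|\le\mu(\vx)\,\|\vy-\vy'\|$.
\end{enumerate}
\end{definition}

This is \cite[Definition 2.3]{ldoy}, with its linear growth condition written out in (i). That definition mentions a bounded domain, but the theorems of \cite{ldoy} are stated and proved for all $\sX\subset\sR^d$. We prove them in the same generality.

\begin{theorem}[Sufficiency]
\label{thm:suff}
If Assumption~\ref{asmp:f} holds, then the operator $\cG$ defined by \eqref{eq:G}--\eqref{eq:eps} is regular, and $\cF(\vx)$ is the only fixed point of $\cG(\cdot,\vx)$ for each $\vx\in\sX$.
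\end{theorem}

\begin{theorem}[Necessity]
\label{thm:nec}
If $\cG:\sR^n\times\sX\to\sR^n$ is regular, then each map $\cG(\cdot,\vx)$ has exactly one fixed point $\vy_\ast(\vx)$, and $\vy_\ast:\sX\to\sR^n$ is locally Lipschitz.
\end{theorem}

Appendix~\ref{app:proofs} contains the complete proofs.

\textbf{What else does the proof give?} It uses $\|\vx-\vx'\|$ only as a distance, and $\sR^n$ only as a complete normed space. Both theorems therefore hold, with the same proofs, when $\sX$ is \textit{any metric space} and $\sR^n$ is replaced by \textit{any Banach space}. This settles (Q2). In particular, a locally Lipschitz solution operator between Banach function spaces, such as the steady Navier--Stokes solution map in \cite[Section 3.2]{ldoy}, has a regular implicit representation without being discretized first.

\section{Conclusions}

The characterization of regular implicit models rests on two elementary facts. A bounded locally Lipschitz map becomes globally Lipschitz when multiplied by the positive weight \eqref{eq:r}. The fixed point of a contraction moves by at most the perturbation of the operator divided by $1-\mu$. Neither fact requires any information about where the target is singular or about the shape of its domain.

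\begin{thebibliography}{99}

\bibitem{bai}
S.~Bai, J.~Z. Kolter, and V.~Koltun, \emph{Deep equilibrium models}, Advances in Neural Information Processing Systems \textbf{32} (2019).

\bibitem{cg}
J.~Czipszer and L.~Geh\'er, \emph{Extension of functions satisfying a Lipschitz condition}, Acta Math. Acad. Sci. Hungar. \textbf{6} (1955), 213--220.

\bibitem{dr}
A.~L. Dontchev and R.~T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, Springer, 2009.

\bibitem{elghaoui}
L.~El~Ghaoui, F.~Gu, B.~Travacca, A.~Askari, and A.~Tsai, \emph{Implicit deep learning}, SIAM J. Math. Data Sci. \textbf{3} (2021), 930--958.

\bibitem{gokhale}
A.~Gokhale, A.~V. Proskurnikov, Y.~Kawano, and F.~Bullo, \emph{A nonlinear separation principle via contraction theory: Applications to neural networks, control, and learning}, arXiv:2604.15238 (2026).

\bibitem{gutev}
V.~Gutev, \emph{On real-valued functions of Lipschitz type}, arXiv:2411.17825 (2024).

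\bibitem{hausdorff}
F.~Hausdorff, \emph{\"Uber halbstetige Funktionen und deren Verallgemeinerung}, Math. Z. \textbf{5} (1919), 292--309.

\bibitem{jore}
C.~Jore and J.~Liu, \emph{Bifurcation models: Learning set-valued solution maps with weight-tied dynamics}, arXiv:2605.07277 (2026).

\bibitem{ldoy}
J.~Liu, L.~Ding, S.~Osher, and W.~Yin, \emph{Expressive power of implicit models: Rich equilibria and test-time scaling}, arXiv:2510.03638 (2025).

\bibitem{mcshane}
E.~J. McShane, \emph{Extension of range of functions}, Bull. Amer. Math. Soc. \textbf{40} (1934), 837--842.

\end{thebibliography}

\appendix

\section{Proofs of main results}
\label{app:proofs}

The product $r\cH$ varies because $r$ varies and because $\cH$ varies. In \eqref{eq:r}, the first summand controls the former and the second summand controls the latter. This gives sufficiency. For necessity, we subtract the fixed-point equations at two inputs.

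\subsection{Proof of sufficiency}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
The map $\cH$ in \eqref{eq:H} has norm $1$ everywhere. It is locally Lipschitz because $\cF$ is: for $\vp=(1,\cF(\vx))$ and $\vq=(1,\cF(\vx'))$, we have $\|\vp\|\ge1$, and so
\[
\|\cH(\vx)-\cH(\vx')\|
=\frac{1}{\|\vp\|}\left\|\vp-\vq+\big(\|\vq\|-\|\vp\|\big)\frac{\vq}{\|\vq\|}\right\|
\le2\|\vp-\vq\|=2\|\cF(\vx)-\cF(\vx')\|.
\]
By Lemma~\ref{lem:weight} below and \eqref{eq:eps}, we have $0<\varepsilon\le\frac12$, and the pair $(\varepsilon,\varepsilon\cF)=\frac12r\cH$ is $1$-Lipschitz. Hence so are $\varepsilon$ and $\varepsilon\cF$, and
\[
\|\cG(\vy,\vx)-\cG(\vy,\vx')\|
\le|\varepsilon(\vx)-\varepsilon(\vx')|\,\|\vy\|+\|\varepsilon(\vx)\cF(\vx)-\varepsilon(\vx')\cF(\vx')\|
\le(1+\|\vy\|)\,\|\vx-\vx'\|.
\]
This is condition (i) of Definition~\ref{def:regular}. Condition (ii) holds with the continuous function $\mu=1-\varepsilon$, which takes values in $[\frac12,1)$. Finally, $\cG(\vy,\vx)-\vy=\varepsilon(\vx)(\cF(\vx)-\vy)$ vanishes exactly when $\vy=\cF(\vx)$.
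\end{proof}

\begin{lemma}
\label{lem:weight}
Let $\cH$ be a locally Lipschitz map from $\sX$ to a normed space, with $\|\cH\|\le1$ everywhere. Then the function $r$ in \eqref{eq:r} satisfies $0<r\le1$, and $r\cH$ is $2$-Lipschitz.
\end{lemma}

\begin{proof}
\textbf{Step 1: Positivity.} By definition, $0\le r\le1$. If $r(\vx)=0$, there are pairs $(\vu_k,\vv_k)$ with
\[
\vu_k\to\vx\qquad\text{and}\qquad\frac{\|\vu_k-\vv_k\|}{\|\cH(\vu_k)-\cH(\vv_k)\|}\to0.
\]
The denominators are at most $2$, so $\vv_k\to\vx$ as well. But $\cH$ is $L$-Lipschitz near $\vx$ for some $L>0$, so the quotients are eventually at least $1/L$, a contradiction.

\textbf{Step 2: The Lipschitz bound.} The function $r$ is an infimum of nonnegative $1$-Lipschitz functions of $\vx$, the constant $1$ among them, so it is $1$-Lipschitz. Choosing $(\vu,\vv)=(\vx,\vx')$ in \eqref{eq:r} gives $r(\vx)\|\cH(\vx)-\cH(\vx')\|\le\|\vx-\vx'\|$, which also holds trivially if $\cH(\vx)=\cH(\vx')$. Therefore
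\[
\|r(\vx)\cH(\vx)-r(\vx')\cH(\vx')\|
\le r(\vx)\|\cH(\vx)-\cH(\vx')\|+|r(\vx)-r(\vx')|\,\|\cH(\vx')\|
\le2\|\vx-\vx'\|.\qedhere
\]
\end{proof}

\subsection{Proof of necessity}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Banach's theorem states that a contraction of a nonempty complete metric space into itself has exactly one fixed point. By (ii), this defines $\vy_\ast$. For $\vu,\vv\in\sX$, conditions (ii) and (i) give
\begin{align*}
\|\vy_\ast(\vu)-\vy_\ast(\vv)\|
&\le\|\cG(\vy_\ast(\vu),\vu)-\cG(\vy_\ast(\vv),\vu)\|+\|\cG(\vy_\ast(\vv),\vu)-\cG(\vy_\ast(\vv),\vv)\|\\
&\le\mu(\vu)\,\|\vy_\ast(\vu)-\vy_\ast(\vv)\|+K(1+\|\vy_\ast(\vv)\|)\,\|\vu-\vv\|.
\end{align*}
Rearranging,
\begin{equation}
\label{eq:perturb}
\|\vy_\ast(\vu)-\vy_\ast(\vv)\|\le C(\vu,\vv)\,\|\vu-\vv\|,\qquad
C(\vu,\vv):=\frac{K(1+\|\vy_\ast(\vv)\|)}{1-\mu(\vu)}.
\end{equation}
Fix $\vv$ and let $\vu\to\vv$. Since $\mu(\vu)\to\mu(\vv)<1$, \eqref{eq:perturb} shows that $\vy_\ast$ is continuous. Thus $C$ is continuous on $\sX\times\sX$, so each $\vx\in\sX$ has a neighborhood $\sU$ such that $C$ is bounded on $\sU\times\sU$. By \eqref{eq:perturb}, $\vy_\ast$ is Lipschitz on $\sU$.
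\end{proof}

\section{Broader contextual discussions}
\label{app:refs}

\textbf{Expressivity of implicit models.} The characterization, the operator \eqref{eq:G}, and the reduction to the Lipschitz continuity of $\varepsilon$ and $\varepsilon\cF$ are due to Liu, Ding, Osher, and Yin \cite{ldoy}. So is the principle that the step should be small where the target is steep. Our contribution is the construction \eqref{eq:H}--\eqref{eq:eps}. With Lemma~\ref{lem:weight}, it replaces their Theorem~A.1, Lemmas~A.2 and~A.3, and Theorem~A.4. Jore and Liu \cite{jore} represent set-valued targets with finitely many locally Lipschitz branches by a damped operator; their theorem assumes a bounded domain and has a much longer proof. Gokhale, Proskurnikov, Kawano, and Bullo \cite[Proposition 37]{gokhale} prove local Lipschitz continuity of the equilibrium for a class of networks with input-dependent weights.

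\textbf{Lipschitz analysis.} The tools behind the construction are classical. Formula \eqref{eq:r} is the Pasch--Hausdorff envelope \cite{hausdorff}, familiar from Lipschitz extension \cite{mcshane,cg}, applied here to reciprocal difference quotients. Reduction to bounded maps is also an old device: Czipszer and Geh\'er \cite{cg} compose with $\arctan$. The normalization \eqref{eq:H} suits our problem because it multiplies $(1,\cF)$ by a scalar, which can be absorbed into $\varepsilon$. Step~1 of Lemma~\ref{lem:weight} is a form of the known fact that a bounded locally Lipschitz map has bounded difference quotients when one endpoint stays near a given point; see the proof of Gutev's \cite[Proposition 6.2]{gutev}. Gutev combines that fact with countable covers and Lipschitz partitions of unity to write a locally Lipschitz function as a locally finite \textit{sum} of Lipschitz functions \cite[Theorem 6.1]{gutev}. We write it as a single \textit{quotient} $(\varepsilon\cF)/\varepsilon$, and need no cover, cutoff functions, or series.

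\textbf{Parametric contractions.} Inequality \eqref{eq:perturb} is the standard estimate for contractions that depend on a parameter; see \cite[Theorem 1A.4]{dr} for uniform constants. We claim no novelty for it. We only observe that it remains enough when the constants vary, so that it replaces \cite[Theorem A.5]{ldoy} and the covering argument that follows. The last step, from a continuous two-point bound $C$ to local Lipschitz continuity, is the easy direction of \cite[Theorem 6.5]{gutev}.

\end{document}
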